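# A Short Proof That Online Learning Converges Comparably Fast as Batch Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lin and Zhou proved two bounds on the expected excess generalization error of the last iterate of unregularized online learning in a reproducing kernel Hilbert space. We give a short, self-contained proof of both, for the same convex losses and the same step sizes. The idea is to subtract the expected squared step lengths from the weighted risks before averaging over the tail of the run. These corrected averages satisfy a one-line recursion that leads from the approximation error to the error of the last iterate. The proof needs no double sum, no auxiliary sequence of reference functions, and no smoothing of the risk. It also gives the constant $2/\eta_1$ in the first bound and removes the logarithmic factor from the approximation error in the second.**

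***Index Terms*—Approximation error, last iterate, online learning, reproducing kernel Hilbert space (RKHS), tail average.**

## I. Introduction

In supervised learning, a predictor is built from examples $z_t=(x_t,y_t)$ drawn independently from a Borel probability measure $\rho$ on $Z=X\times Y$. Here $X$ is a separable metric space and $Y\subseteq\mathbb R$. Let $V:Y\times\mathbb R\to\mathbb R_+$ be a measurable loss that is convex in its second variable, with left derivative $V'_-$ in that variable. The *generalization error* of $f:X\to\mathbb R$ and its excess are

$$\mathcal E(f)=\int_Z V(y,f(x))\,d\rho,\qquad \mathcal A(f)=\mathcal E(f)-\mathcal E(f_\rho^V),$$

where $f_\rho^V$ minimizes $\mathcal E$ over measurable functions.

Let $(\mathcal H_K,\|\cdot\|_K)$ be the RKHS of a measurable kernel $K$ on $X$, so that $f(x)=\langle f,K_x\rangle_K$ with $K_x=K(x,\cdot)$. The only property of $f_\rho^V$ that we need, also used in [1], is that $\mathcal A\ge0$ on $\mathcal H_K$.

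*Definition 1:* Given step sizes $\eta_t>0$, the *unregularized online learning algorithm* starts from $f_1=0$ and sets

$$f_{t+1}=f_t-\eta_tV'_-(y_t,f_t(x_t))K_{x_t},\qquad t\ge1.\tag{1}$$

Lin and Zhou [1, Theorems 1 and 3] bounded $\mathbb E\mathcal A(f_T)$ for polynomially decaying step sizes. For many common losses, their rates match the capacity-independent rates of batch Tikhonov regularization up to a logarithm. There are two difficulties: the output is the last iterate, and the gradients are not uniformly bounded.

This paper gives a simpler proof of both theorems. Write

$$r_t=\mathbb E\mathcal A(f_t),\qquad \varepsilon_t=\mathbb E\|f_{t+1}-f_t\|_K^2 .$$

We average $r_t-\varepsilon_t/(2\eta_t)$ over $s\le t\le T$ with weights $\eta_t$. The standard distance inequality for subgradient steps says that this average is at most $r_s$. Deleting its first term can therefore raise it by at most a multiple of $\varepsilon_s$, and deleting the terms one at a time leads to the last iterate. The unbounded gradients are then handled by an inequality of the form $M\le C+cM$ with $c<1$.

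Section II states the results, and Section III compares the proof with earlier ones. Section IV contains the proof, apart from two elementary lemmas that are verified in the Appendix.

## II. Main Results

### A. Assumptions on the Kernel and Loss Function

The hypotheses are those of [1]. We always suppose that

$$\kappa=\sup_{x\in X}\max\big(\sqrt{K(x,x)},1\big)<\infty,\qquad |V|_0=\sup_{y\in Y}V(y,0)<\infty.\tag{2}$$

In particular, $\|K_x\|_K\le\kappa$ and $|f(x)|\le\kappa\|f\|_K$. Each theorem uses one of the following conditions.

*Assumption 1.a:* There are $q\ge0$ and $c_q>0$ such that

$$|V'_-(y,a)|\le c_q(1+|a|^q),\qquad y\in Y,\ a\in\mathbb R.\tag{3}$$

*Assumption 1.b:* There are $a_V,b_V\ge0$ such that

$$|V'_-(y,a)|^2\le a_VV(y,a)+b_V,\qquad y\in Y,\ a\in\mathbb R.\tag{4}$$

### B. Assumption on the Approximation Error

The risk need not have a minimizer in $\mathcal H_K$, so the bounds are expressed through the following quantity.

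*Definition 2:* For $\lambda>0$, the *approximation error* is

$$\mathcal D(\lambda)=\inf_{f\in\mathcal H_K}\big\{\mathcal A(f)+\lambda\|f\|_K^2\big\}.\tag{5}$$

The function $\mathcal D$ is nondecreasing. The choice $f=0$ and the inequality $\mathcal A\ge0$ give, respectively,

$$\mathcal D(\lambda)\le|V|_0-\mathcal E(f_\rho^V),\qquad \mathcal D(c\lambda)\le\max(1,c)\,\mathcal D(\lambda)\quad(c>0).\tag{6}$$

The next condition is used only to turn the bounds into rates.

*Assumption 2:* There are $\beta\in(0,1]$ and $c_\beta>0$ such that $\mathcal D(\lambda)\le c_\beta\lambda^\beta$ for all $\lambda>0$.

### C. Stating Main Results

The theorems and corollaries are numbered as in [1].

**Theorem 1:** Suppose that Assumption 1.a holds and $\max\big(\frac12,\frac q{q+1}\big)<\theta<1$. Put $q^*=2\theta-(1-\theta)\max(0,q-1)$, and let $\eta_t=\eta_1t^{-\theta}$ with

$$0<\eta_1\le\min\left(\sqrt{\frac{(q^*-1)(1-\theta)}{12c_q^2(1+\kappa)^{2q+2}q^*}},\ \frac{1-\theta}{2(1+2|V|_0)}\right).\tag{7}$$

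Then, for every $T\ge1$,

$$\mathbb E\big\{\mathcal E(f_T)-\mathcal E(f_\rho^V)\big\}\le\frac2{\eta_1}\big\{\mathcal D(T^{\theta-1})+T^{\theta-1}\big\}.\tag{8}$$

**Corollary 2:** If Assumption 2 also holds, then $\mathbb E\mathcal A(f_T)=O(T^{-(1-\theta)\beta})$.

**Theorem 3:** Suppose that Assumption 1.b holds and $0<\theta<1$. Put $m=\min(\theta,1-\theta)$, and let $\eta_t=\eta_1t^{-\theta}$ with $\eta_1>0$ and

$$2\eta_1a_V\kappa^2\le m.\tag{9}$$

Let $C_V=6\eta_1\kappa^2(a_V|V|_0+b_V)$. Then, for every $T\ge1$,

$$\mathbb E\big\{\mathcal E(f_T)-\mathcal E(f_\rho^V)\big\}\le\mathcal D\Big(\frac{T^{\theta-1}}{2\eta_1}\Big)+C_VT^{-m}\sum_{t=1}^Tt^{-\max(1,2\theta)}.\tag{10}$$

For $T\ge2$, the sum in (10) is at most $1+\log T\le3\log T$. Together with (6), this gives the form stated in [1]:

$$\mathbb E\big\{\mathcal E(f_T)-\mathcal E(f_\rho^V)\big\}\le3\max\Big(1,\frac1{2\eta_1},C_V\Big)\big\{\mathcal D(T^{\theta-1})+T^{-m}\big\}\log T.\tag{11}$$

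**Corollary 4:** If Assumption 2 also holds and $\theta=\beta/(\beta+1)$, then $\mathbb E\mathcal A(f_T)=O(T^{-\beta/(\beta+1)}\log T)$.

The corollaries follow by substituting $\mathcal D(\lambda)\le c_\beta\lambda^\beta$ into (8) and (11).

*Remark 1:*

1) The constant obtained in [1] for (8) exceeds $12q^*/(\eta_1(q^*-1))$.
2) In (10), the approximation error carries no logarithm. For $\theta>1/2$ the sum is bounded, and no logarithm remains.
3) The constant in (11) involves $|V|_0$. So does the constant constructed in [1], although the statement there does not list it. This dependence is unavoidable. Take $K\equiv1$ and $V(y,a)=(y-a)^2$, with $y=\pm R$ equally likely and independent of $x$. Then $a_V=4$, $b_V=0$ and $\mathcal D\equiv0$, while $r_2=4\eta_1^2R^2$.

## III. Related Work and Discussion

Three earlier methods for the last iterate are relevant here.

The first uses *tail averages of the risks*. Shamir and Zhang [2] took an earlier iterate as the comparison point and related consecutive tail averages. We use both ideas, and theirs is the argument closest to ours. Lin, Rosasco, and Zhou [3] and Lin and Zhou [1] turned it into an error decomposition. Orabona [4] gave an exposition for unbounded domains, and Defazio *et al.* [5] gave a weighted version. In these arguments, the difference between two consecutive averages is bounded by a multiple of the whole tail $\sum_{t\ge s}\varepsilon_t$, so a double sum has to be estimated. With the correction placed inside the average, the tails cancel and only $\varepsilon_s$ is left.

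The second uses *moving reference points* and is due to Zamani and Glineur [6]. It compares each iterate with a convex combination of the iterates so far and a fixed point. It then applies Jensen's inequality and chooses the weights so that all risks but the last cancel. Stochastic versions appear in [7]–[9]. Vaidyan, Alacaoglu, and Friedlander [10] combine this method with a bound on the expected squared distance from the iterates to a minimizer. They thereby treat gradients of at most linear growth in $\mathbb R^d$, assuming that a minimizer exists.

The third uses the *Moreau envelope* of the objective. Grimmer and Shen [11] interpret their induction for smooth problems through an envelope whose parameter vanishes at the final step. Condat and Richtárik [12] take this envelope as a potential and telescope it. Ou, Paudice, and Wang [13] use an envelope to obtain almost sure rates. This method requires a one-step estimate for the envelope as both its argument and its parameter change.

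The last two methods yield exact worst-case constants in some settings, which we do not attempt. For Theorems 1 and 3, their constructions can be dispensed with. The distance inequality (13) below is already the tool for controlling $\|f_t\|_K$. Once it is available, our passage to the last iterate is one subtraction and one telescoping sum of real numbers. It introduces no further element of $\mathcal H_K$ and makes no further use of convexity.

Bounds of the type in Lemma 3 are known; see, for example, [10, Lemma 3.4]. Our contribution is the derivation through corrected averages, which we have not seen elsewhere, and the resulting proof of both theorems. The remaining ingredients are adapted from [1] and are proved here in full:

- The pathwise norm bound in Section IV-D is essentially [1, Lemma 7].
- The idea of bounding expected norms and expected risks comes from [1, Lemmas 2 and 4]. We replace the induction in each by one inequality for a maximum. The risk bound also no longer needs its own decomposition.
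- The partial fraction step in Lemma 2 occurs in the proof of [1, Lemma 5].

## IV. Proof of Main Results

Throughout this section, Assumption 1.a or Assumption 1.b is in force.

### A. Preliminary Lemmas

The first lemma is the standard distance inequality, and the second is a numerical estimate. Both are proved in the Appendix.

**Lemma 1:** For every $f\in\mathcal H_K$ and $t\ge1$,

$$\|f_{t+1}-f\|_K^2\le\|f_t-f\|_K^2+\|f_{t+1}-f_t\|_K^2+2\eta_t\big[V(y_t,f(x_t))-V(y_t,f_t(x_t))\big].\tag{12}$$

If $1\le s\le n$ and $f$ is either nonrandom or equal to $f_s$, then

$$\mathbb E\|f_{n+1}-f\|_K^2+\sum_{t=s}^n2\eta_t\big(r_t-\mathbb E\mathcal A(f)\big)\le\mathbb E\|f_s-f\|_K^2+\sum_{t=s}^n\varepsilon_t,\tag{13}$$

and all these expectations are finite.

**Lemma 2:** For $p\ge1$ and $T\ge1$,

$$\sum_{t=1}^{T-1}\frac{t^{-p}}{T-t}\le\frac2T\sum_{t=1}^{T-1}t^{-p}.$$

### B. Deriving Convergence From Corrected Averages

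The next lemma is the main step. It holds for arbitrary positive step sizes.

**Lemma 3:** Fix $T\ge1$ and put $S_s=2(\eta_s+\dots+\eta_T)$. Then

$$r_T\le\mathcal D\Big(\frac1{S_1}\Big)+\sum_{s=1}^{T-1}\frac{\varepsilon_s}{S_{s+1}}+\frac{\varepsilon_T}{S_T}.\tag{14}$$

*Proof:* Define the corrected averages

$$u_s=\frac1{S_s}\sum_{t=s}^T(2\eta_tr_t-\varepsilon_t),\qquad 1\le s\le T.$$

Inequality (13) with $n=T$ gives

$$u_s\le\mathbb E\mathcal A(f)+\frac{\mathbb E\|f_s-f\|_K^2}{S_s}.$$

Taking $s=1$ and the infimum over nonrandom $f$, we get $u_1\le\mathcal D(1/S_1)$. Taking $f=f_s$, we get $u_s\le r_s$. Since $S_s-2\eta_s=S_{s+1}$, it follows for $s<T$ that

$$S_{s+1}u_{s+1}=S_su_s-2\eta_sr_s+\varepsilon_s\le S_{s+1}u_s+\varepsilon_s .$$

Divide by $S_{s+1}$, sum over $s<T$, and use $u_T=r_T-\varepsilon_T/S_T$. $\square$

### C. Error Decomposition

Both theorems use the following special case, which splits $r_T$ into an approximation term and a step-length term.

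**Lemma 4:** Let the step sizes be nonincreasing. If $p\ge1$ and $\varepsilon_t\le Bt^{-p}$ for all $t\le T$, then

$$r_T\le\mathcal D\Big(\frac1{2T\eta_T}\Big)+\frac{3B}{2T\eta_T}\sum_{t=1}^Tt^{-p}.\tag{15}$$

*Proof:* In (14), use $S_{s+1}\ge2(T-s)\eta_T$ for $0\le s<T$. The first term is at most $\mathcal D(1/(2T\eta_T))$. By Lemma 2, the second is at most $\frac B{T\eta_T}\sum_{t\le T}t^{-p}$. The third is at most $\frac B{2T\eta_T}$, and $\sum_{t\le T}t^{-p}\ge1$. $\square$

### D. Proof of Theorem 1

The conditions on $\theta$ give $q(1-\theta)<\theta$ and $q^*=\min\big(2\theta,\,1+\theta-q(1-\theta)\big)>1$. Comparison with integrals gives

$$\sum_{t\le n}t^{-\theta}\le\frac{n^{1-\theta}}{1-\theta},\qquad \sum_{t\ge1}t^{-q^*}\le\frac{q^*}{q^*-1}.$$

Put $\gamma=4\eta_1^2c_q^2\kappa^{2q+2}$. By (7), we have $\gamma\le(1-\theta)(q^*-1)/(3q^*)$ and $2\eta_1+4\eta_1|V|_0\le1-\theta<\frac12$. Hence

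$$\gamma+2\eta_1|V|_0\le1-\theta,\qquad \sum_{t\le T}2\eta_t\le T^{1-\theta},\qquad \gamma\sum_{t\ge1}t^{-q^*}\le\frac16.\tag{16}$$

Let $N_t=\max(1,\|f_t\|_K^2)$, $M=\max_{t\le T}\mathbb EN_t$ and $\lambda=T^{\theta-1}$.

*Bounding the Step Lengths:* By (1), (3) and $\kappa\ge1$,

$$\|f_{t+1}-f_t\|_K^2\le\gamma t^{-2\theta}N_t^q.\tag{17}$$

We claim that $N_t\le t^{1-\theta}$ on every sample path. This holds for $t=1$. If it holds for all $t\le n$, then the right side of (17) is at most $\gamma t^{-\theta}$ for these $t$. Summing (12) with $f=0$ then gives

$$\|f_{n+1}\|_K^2\le(\gamma+2\eta_1|V|_0)\sum_{t\le n}t^{-\theta}\le n^{1-\theta},$$

which proves the claim. Thus $M$ is finite and $N_t^q\le t^{(1-\theta)\max(0,q-1)}N_t$. Taking expectations in (17),

$$\varepsilon_t\le\gamma Mt^{-q^*},\qquad t\le T.\tag{18}$$

*Bounding the Maximum:* Fix a nonrandom $f\in\mathcal H_K$. In (13), take $s=1$, discard the terms $r_t\ge0$, and apply (16) and (18). This gives

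$$\mathbb E\|f_t-f\|_K^2\le\|f\|_K^2+\frac{\mathcal A(f)}\lambda+\frac M6,\qquad t\le T,$$

where the case $t=1$ is trivial. Since $N_t\le1+2\|f\|_K^2+2\|f_t-f\|_K^2$, we obtain

$$M\le1+4\|f\|_K^2+\frac{2\mathcal A(f)}\lambda+\frac M3.$$

Taking the infimum over $f$ and solving for $M$ yields $\lambda M\le\frac32\lambda+6\mathcal D(\lambda)$.

*Conclusion:* Apply Lemma 4 with $p=q^*$ and $B=\gamma M$. Using $T\eta_T=\eta_1/\lambda$, (16), and (6) with $2\eta_1<1$, we get

$$r_T\le\mathcal D\Big(\frac\lambda{2\eta_1}\Big)+\frac{\lambda M}{4\eta_1}\le\frac1{\eta_1}\Big(2\mathcal D(\lambda)+\frac38\lambda\Big).$$

This implies (8). $\square$

### E. Proof of Theorem 3

Put $p=\max(1,2\theta)$, so that $p-\theta-1=-m$. This time let

$$M=\max_{t\le T}\big(a_V\mathbb E\mathcal E(f_t)+b_V\big),$$

which is finite by Lemma 1. For $t\le n\le T$, (1) and (4) give

$$\varepsilon_t\le\eta_1^2\kappa^2Mt^{-2\theta}\le\eta_1^2\kappa^2Mn^{p-2\theta}\,t^{-p}.$$

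Lemma 4, with $n$ in place of $T$, therefore yields

$$r_n\le\mathcal D\Big(\frac{n^{\theta-1}}{2\eta_1}\Big)+\frac32\eta_1\kappa^2Mn^{-m}\sum_{t=1}^nt^{-p},\qquad n\le T.\tag{19}$$

First choose $n$ to attain the maximum defining $M$. Since $\sum_{t\le n}t^{-p}\le1+\log n\le n^m/m$, (19) and (6) give

$$\mathbb E\mathcal E(f_n)\le|V|_0+\frac{3\eta_1\kappa^2}{2m}M.$$

Multiplying by $a_V$, adding $b_V$ and using (9), we get $M\le a_V|V|_0+b_V+\frac34M$. Thus $M\le4(a_V|V|_0+b_V)$. Now (19) with $n=T$ gives (10). $\square$

## Appendix

*Proof of Lemma 1:* Convexity gives

$$V'_-(y,a)(b-a)\le V(y,b)-V(y,a),\qquad a,b\in\mathbb R.\tag{20}$$

By (1) and the reproducing property,

$$\|f_{t+1}-f\|_K^2=\|f_t-f\|_K^2+\|f_{t+1}-f_t\|_K^2+2\eta_tV'_-(y_t,f_t(x_t))\big(f(x_t)-f_t(x_t)\big).$$

Applying (20) to the last term proves (12).

For finiteness, take $b=0$ in (20) to get $V(y,a)\le|V|_0+|a|\,|V'_-(y,a)|$. Combined with (3) or (4), this shows that $V'_-$ and $V$ are bounded on $Y\times[-R,R]$ for every $R$. By (1), each $\|f_t\|_K$ and each $\mathcal E(f_t)$ is therefore bounded by a nonrandom constant depending on $t$.

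Finally, for $t\ge s$, both $f_t$ and $f$ are determined by $z_1,\dots,z_{t-1}$, which are independent of $z_t$. The bracket in (12) thus has expectation $\mathbb E\mathcal A(f)-r_t$. Taking expectations and summing over $s\le t\le n$ proves (13). $\square$

*Proof of Lemma 2:* The sequences $a_t=t^{1-p}$ and $b_t=1/t$ are nonincreasing, so $(a_t-a_{T-t})(b_t-b_{T-t})\ge0$. Summing over $1\le t<T$ gives $\sum a_tb_{T-t}\le\sum a_tb_t$. Therefore

$$T\sum_{t=1}^{T-1}\frac{t^{-p}}{T-t}=\sum_{t=1}^{T-1}a_t(b_t+b_{T-t})\le2\sum_{t=1}^{T-1}t^{-p}.\qquad\square$$
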